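# Feature Selection: $T$-Statistics Beyond the Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many features can be screened with $T$-statistics computed from $n$ sampled domains, assuming symmetry and no moment bounds. Foster, Kakade and Salakhutdinov gave simultaneous confidence intervals for $p$ features in this setting. We determine the worst-case failure probability $\delta$ of such intervals, up to a factor $1+o(1)$, whenever $1\ll\log(p/\delta)\ll n$. The worst case is that of independent features, and its value is smaller than any union bound can give. The proof rests on a Šidák inequality for the discrete cube which holds far outside the range of Gaussian approximation. For exponentially many features, at any rate below $\log 2$, we remove the factor $2e^3/9$ from the best known tail bound and show that the union bound is still not tight. We also find the best multiplier exactly for a range of confidence levels.

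## 1 Introduction

A feature which is useful on a few training domains may be useless on a new one. Foster, Kakade and Salakhutdinov [1] guard against this by estimating the weight of each feature on each domain and forming a $T$-statistic. Their main theorem assumes that the domain-level covariances are symmetric about their mean. It states that for $p\le\frac\delta2e^{n/8}$ features, with probability at least $1-\delta$, every estimate is within $\sqrt{4\log(2p/\delta)}$ standard errors of its target.

To see how much is undecided, take $n=100$. How many features can we screen before there is a $5\%$ chance that some estimate is off by $\sqrt{33}\approx5.74$ standard errors or more? The theorem of [1] allows $95$. The sharpest of the bounds reviewed below allow fewer than $28{,}000$. If the covariances are independent fair signs, the answer is about $91{,}000$. We prove that in large samples, when the number of features is subexponential, the last calculation gives the true worst case. Neither the marginal distributions nor the dependence among features can make matters worse.

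There is a long literature on a single feature. Efron [2] reduced the problem to a weighted sum of random signs. The tail of such a sum at $x$ is at most the Gaussian tail times $3.178\ldots$ [3], or times $1+O(1/x)$ [4]. With only $n$ terms, Gaussian bounds lose an unbounded factor once $\log p\gg\sqrt n$. The correct exponent comes from the binomial Chernoff bound (see [5]). The closest result to ours is that of Pinelis [6], who bounded the tail by $2e^3/9\approx4.46$ times the binomial tail at the atoms of the binomial law. Equal weights, even on a subset of the terms, are not extremal at every threshold, by examples of Zhubr and Pinelis [7]. (The contrary assertion in [8] is not used here.) All of these results reach many features through the union bound.

For Gaussian vectors, the Šidák–Khatri inequality [9, 10] improves on the union bound. The same calibration is used for independent $T$-statistics in [11]. Under arbitrary dependence, Gaussian approximation transfers the inequality to sums of bounded vectors when $\log p=o(n^{1/3})$ [12]. For self-normalized sums with finitely many moments, that approximation requires $p$ to be polynomial in $n$ [13]. A related geometric question concerns partial coverings of the sphere by antipodal caps [14]. Another line of work replaces the fixed multiplier by one computed from sign flips of the data [15, 16]. That multiplier can be smaller for a particular distribution. Our subject is the fixed multiplier of [1].

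**Our Contributions:** We improve both steps of the argument in [1], the tail bound and the union bound, under the same symmetry assumption.

- We find the worst-case failure probability to within a factor $1+o(1)$ for subexponentially many features (Theorem 1). This gives the asymptotically exact number of features that a given multiplier can support (Corollary 4).
- We prove a Šidák inequality for sums of random signs, with no condition on the number of sums or on their correlations (Theorem 2).
- For exponentially many features and large $n$, we replace $2e^3/9$ by $1$, go strictly below the resulting union bound, and identify the best multiplier for a range of levels (Theorem 3).

## 2 Setting

Domains $d_1,\dots,d_n$, with $n\ge2$, are drawn independently from a common distribution. There are $p$ features $X_1,\dots,X_p$ and a target $Y$, and we observe $\mathbb E[XY|d_k]$ for each $k$. Write $\mu_i=\mathbb E[X_iY]$ and
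$$
\hat\mu_i=\frac1n\sum_{k=1}^n\mathbb E[X_iY|d_k],\qquad \hat\sigma_i^2=\frac1{n-1}\sum_{k=1}^n\big(\mathbb E[X_iY|d_k]-\hat\mu_i\big)^2 .
$$
As in [1], we assume that the vector $\mathbb E[XY|d]-\mathbb E[XY]$ has the same law as its negative. We call such a model *symmetric*. We want the statement
$$
|\hat\mu_i-\mu_i|\le t\,\frac{\hat\sigma_i}{\sqrt n}\qquad\text{for all }i\le p \tag{1}
$$
to hold with high probability.

It is convenient to index the multiplier by $u\in(0,1)$:
$$
t=t_n(u)=u\sqrt{\frac{n-1}{1-u^2}}.
$$
Let $Z_{ki}=\mathbb E[X_iY|d_k]-\mu_i$ and $V_i=\sum_kZ_{ki}/(\sum_kZ_{ki}^2)^{1/2}$, with $0/0=0$. Since $(n-1)\hat\sigma_i^2=\sum_kZ_{ki}^2-n(\hat\mu_i-\mu_i)^2$, statement (1) fails exactly when $|V_i|>u\sqrt n$ for some $i$. Let $\mathcal E_n(p,u)$ be the supremum of this failure probability over all symmetric models.

Our benchmark is the *sign model*, in which $d$ is uniform on $\{-1,1\}^p$, $X=d$ and $Y=1$. Here the $Z_{ki}$ are independent fair signs. Throughout, $\varepsilon=(\varepsilon_k)$ denotes a vector of independent fair signs.

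## 3 Feature Selection and the Worst-Case Error

Our answers are expressed through
$$
Q_n(u)=\sqrt{\frac{1+u}{1-u}}\;\frac{e^{-nI(u)}}{u\sqrt{2\pi n}},\qquad I(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u).
$$

### 3.1 Testing Many Features

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If $\eta=u+\frac1{u\sqrt n}\le c$, then for every $p\ge1$,*
$$
\left|\frac{\mathcal E_n(p,u)}{1-\exp(-2p\,Q_n(u))}-1\right|\le C\eta^c .
$$
*The lower bound is attained in the sign model.*

The error tends to zero whenever $t\to\infty$ and $t=o(\sqrt n)$. The case $p=1$ shows that the worst tail for a single feature is about $2Q_n(u)$. For $t=o(n^{1/4})$, that case also follows from [4]. Consequently no union bound can give less than about $2pQ_n(u)$, while the true value is $1-e^{-2pQ_n(u)}$.

All proofs are in the Appendix. The step beyond the union bound comes from the following inequality.

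**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\eta>0$ and $x\ge1/\eta$. Let $a_1,\dots,a_m$ be unit vectors in $\mathbb R^n$ with $x^2\sum_ka_{jk}^4\le\eta^2$ for every $j$. Then*
$$
\Pr\big[a_j\cdot\varepsilon\le x\text{ for all }j\big]\ \ge\ \exp\Big(-\sum_{j=1}^m\Pr[a_j\cdot\varepsilon>x]\Big)-C\eta^c .
$$

For weights $\pm n^{-1/2}$ this covers all of $1\ll x\ll\sqrt n$, although even a single sum ceases to have a Gaussian tail at $x\asymp n^{1/4}$. Some condition on the weights is needed. Take all $2^n$ vectors with entries $\pm n^{-1/2}$, and take $x$ just below $\sqrt n$. The events $\{a_j\cdot\varepsilon>x\}$ then partition the cube, so the left side is $0$ and the exponential is $1/e$.

The idea of the proof is to reveal all the signs except those in a small random set. Few of the sums then remain within reach of $x$, and each needs only a moderate deviation to get there. We can therefore compare with a Gaussian vector conditionally, and Jensen's inequality removes the conditioning. Conditioning on a random set of coordinates is familiar from pinning arguments, such as that of [17].

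### 3.2 Exponentially Many Features

When $p$ grows exponentially, $u$ stays away from zero and the discreteness of the signs matters. Call $u$ a *lattice point* if $nu$ is a possible value of $\sum_{k\le n}\varepsilon_k$, and put $B_n(u)=\Pr[\sum_{k\le n}\varepsilon_k\ge nu]$.

**Theorem 3.** *Fix $\kappa\in(0,\frac12)$. Let $\kappa\le u\le1-\kappa$, $p\ge1$ and $y=2pQ_n(u)$.*

*(a) As $n\to\infty$, we have $\mathcal E_n(p,u)\le(1+o(1))\,y$, uniformly in $u$ and $p$.*

*(b) For each $y_0>0$ there are $c_1>0$ and $n_1$, depending only on $\kappa$ and $y_0$, such that $\mathcal E_n(p,u)\le(1-c_1)\,y$ whenever $n\ge n_1$ and $y\ge y_0$.*

*(c) There are $c_2>0$ and $n_2$, depending only on $\kappa$, such that the following holds for $n\ge n_2$ and every lattice point $u$. In every symmetric model,*
$$
\Pr\big[|V_i|\ge u\sqrt n\,\big]\le2B_n(u),
$$
*with equality in the sign model. Moreover, if*
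$$
(1-c_2)\,2pB_n(u)\le\delta<1-e^{-2pB_n(u)},
$$
*then $t_n(u)$ is exactly the smallest multiplier for which (1) holds with probability at least $1-\delta$ in every symmetric model.*

At lattice points $B_n(u)=(1+o(1))Q_n(u)$. So $Q_n(u)$ in (a) cannot be reduced by a constant factor, and (b) is a gain over the union bound itself. The range of $\delta$ in (c) is nonempty when $pB_n(u)<c_2$.

Since $I(u)\to\log2$ as $u\to1$, the theorem covers every growth rate below $\log2$. No faster rate is possible. In the sign model each feature has $\hat\sigma_i=0$ and $|\hat\mu_i-\mu_i|=1$ with probability $2^{1-n}$.

### 3.3 Practice: Choosing the Multiplier

Theorem 1 can be put in the form used in [1].

**Corollary 4.** *For each $\xi\in(0,1)$ there is $K$ such that the following holds whenever $0<\delta\le\frac12$ and $K\le\log(p/\delta)\le n/K$. Let $u\in(0,\frac12)$ be the solution of*
$$
2p\,Q_n(u)=(1-\xi)\log\frac1{1-\delta}.
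$$
*Then (1) holds with $t=t_n(u)$, with probability greater than $1-\delta$, in every symmetric model. With $1+\xi$ in place of $1-\xi$, this is false in the sign model.*

The $T$-greedy algorithm of [1] selects the largest signed statistic. For the one-sided version of (1), Theorem 1 and Corollary 4 hold with $p$ in place of $2p$.

## 4 Discussion

Our two gains have different sizes. Removing $2e^3/9$ multiplies the number of admissible features by about $4.46$. Passing the union bound multiplies it by a further $\delta^{-1}\log\frac1{1-\delta}$, which is $1.026$ at $\delta=0.05$ and $1.39$ at $\delta=\frac12$. In the subexponential range, Corollary 4 shows that no further constant factor can be gained.

These are large-sample results. We have not optimized the constants, the exponent $c$ is very small, and the proofs do not certify a numerical multiplier at a size such as $n=100$.

One case is left open. At a fixed exponential rate, just below a lattice point, the worst-case error lies asymptotically between $1-e^{-y}$ and $(1-c_1)y$. Theorem 1 shows that it approaches the lower value as the rate tends to zero. We do not know whether it equals the lower value at every rate.

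## A Appendix

We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The positive constants $c,C$ may change from line to line. We use the Berry–Esseen theorem in the following form. If a sum of independent variables has variance $\sigma^2$, and their third absolute central moments add up to $\beta$, then its distribution function is within $\beta/\sigma^3$ of the normal one with the same mean and variance.

### A.1 The inequality on the cube

We begin with a one-sided Gaussian inequality. It is closely related to [18, 19], and the device of centering a half-line by an exponential tilt appears in [20]. We claim no novelty for it, but give a direct proof.

**Lemma 5.** *Let $G_1,\dots,G_N$ be jointly Gaussian, each standard normal, and let $z_1,\dots,z_N>0$. Then*
$$
\Pr\Big[G_j\le z_j+\frac{\varphi(z_j)}{\Phi(z_j)}\text{ for all }j\Big]\ge\prod_j\Phi(z_j).
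$$

*Proof.* Write $G_j=e_j\cdot G$, where the $e_j$ are unit vectors and $G$ has the standard Gaussian law $\gamma$. Let $K_j$ be the intersection of the first $j$ half-spaces in the statement, and put
$$
m_j=\min_v\int_{K_j}e^{v\cdot y}\,d\gamma(y).
$$
The minimum is attained because $K_j$ contains a neighborhood of $0$. We have $m_0=1$ and $m_N\le\gamma(K_N)$, so it suffices to show that $m_j\ge\Phi(z_j)m_{j-1}$.

Let $v$ attain $m_j$. Put $z=z_j$, $r=\varphi(z)/\Phi(z)$ and $h=z+r$. The measure $d\nu=e^{rs}\varphi(s)\,ds$ is a multiple of the law $N(r,1)$, so
$$
\nu(-\infty,h]=\Phi(z)\,\nu(\mathbb R),\qquad\int_{-\infty}^hs\,d\nu=0.
$$
Marginals of log-concave functions are log-concave (Prékopa's theorem), and hence so is
$$
f(s)=e^{-rs}\int_{e_j^\perp}\mathbf 1_{K_{j-1}}(se_j+y)\,e^{v\cdot(se_j+y)}\,d\gamma_{e_j^\perp}(y).
$$
We have $m_j=\int_{-\infty}^hf\,d\nu$ and $m_{j-1}\le\int_{\mathbb R}f\,d\nu$. Optimality of $v$ in the direction $e_j$ gives $\int_{-\infty}^hsf\,d\nu=0$. Setting $\bar f=m_j/\nu(-\infty,h]>0$, we see that $f-\bar f$ is orthogonal to all affine functions on $(-\infty,h]$, with respect to $\nu$.

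We claim that $f\le\bar f$ on $(h,\infty)$. Otherwise the interval $\{f>\bar f\}$ contains a point beyond $h$. There is then $s_0\le h$ with $f\le\bar f$ on $(-\infty,s_0)$ and $f>\bar f$ on $(s_0,h)$. Orthogonality to constants shows that $s_0$ is finite. The nonnegative function $(s-s_0)(f-\bar f)$ has integral zero on $(-\infty,h]$, so $f=\bar f$ almost everywhere there. But a log-concave function taking the same positive value at two points cannot exceed that value to their right. This proves the claim.

It follows that $m_{j-1}\le\bar f\,\nu(\mathbb R)=m_j/\Phi(z)$. ∎

Next we treat moderate thresholds and very small weights.

**Lemma 6.** *Let $\tau$ exceed a suitable absolute constant. Let $b_1,\dots,b_N$ be unit vectors with $\sum_k|b_{jk}|^3\le3e^{-25\tau}$, and let $h_j\in[\sqrt\tau/6,\,3\sqrt\tau]$. Put $q_j=\Pr[b_j\cdot\varepsilon>h_j]$ and $\Lambda=\sum_jq_j$. Then*
$$
\Pr[b_j\cdot\varepsilon\le h_j\text{ for all }j]\ge e^{-\Lambda}-2e^{-\tau/100}.
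$$

*Proof.* We may assume $\Lambda\le\tau$, since otherwise the right side is negative. Berry–Esseen gives $|q_j-\bar\Phi(h_j)|\le3e^{-25\tau}$, while $\bar\Phi(h_j)\ge\bar\Phi(3\sqrt\tau)\ge2e^{-5\tau}$. Therefore
$$
\bar\Phi(h_j)\le(1+e^{-\tau})q_j,\qquad q_j\ge e^{-5\tau},\qquad N\le\tau e^{5\tau}\le e^{6\tau}.
$$

Let $\Delta=e^{-\tau}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, and put $F(y)=\prod_j\chi((b_j\cdot y-h_j)/\Delta)$. Then
$$
|\partial_k^3F|\le C\Delta^{-3}\Big(\sum_j|b_{jk}|\Big)^3\le C\Delta^{-3}N^2\sum_j|b_{jk}|^3 .
$$
Replace the signs one at a time by the coordinates of a standard Gaussian vector $G$. By Taylor's formula, $\mathbb EF$ changes in total by at most $C\Delta^{-3}N^3e^{-25\tau}\le Ce^{-4\tau}$. The probability in the statement is thus at least
$$
\Pr[b_j\cdot G\le h_j-\Delta\text{ for all }j]-Ce^{-4\tau}.
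$$

Take $z_j=h_j-e^{-\tau/80}$. Then $\varphi(z_j)/\Phi(z_j)\le Ce^{-\tau/72}\le e^{-\tau/80}-\Delta$. By Lemma 5, the Gaussian probability is at least $\prod_j\Phi(z_j)$. Since $\varphi(s)/\bar\Phi(s)\le s+1$ for $s\ge0$,
$$
-\log\Phi(z_j)\le\frac{\bar\Phi(z_j)}{\Phi(z_j)}\le\big(1+C\sqrt\tau\,e^{-\tau/80}\big)\bar\Phi(h_j)\le(1+e^{-\tau/100})\,q_j .
$$
The lemma follows from $e^{-(1+\zeta)\Lambda}\ge e^{-\Lambda}-\zeta$, which holds for all $\zeta,\Lambda\ge0$. ∎

Call a unit vector $a$ *$\eta$-flat at $x$* if $x\ge1/\eta$ and $x^2\sum_ka_k^4\le\eta^2$. By Cauchy–Schwarz, such a vector has $\sum_k|a_k|^3\le\eta/x$. Write
$$
S=a\cdot\varepsilon,\qquad J=\sup_{s}\Big(sx-\sum_k\log\cosh(sa_k)\Big).
$$

**Lemma 7.** *If $a$ is $\eta$-flat at $x$ and $\eta$ is small enough, then*
$$
\Pr[S>x]=(1+O(\eta))\frac{e^{-J}}{x\sqrt{2\pi}}.
$$

*Proof.* For $s\ge0$ we have $s-\frac{s^3}3\sum_ka_k^4\le\sum_ka_k\tanh(sa_k)\le s$. So the maximizer $s$, which solves $\sum_ka_k\tanh(sa_k)=x$, lies in $[x,2x]$ and equals $x(1+O(\eta^2))$.

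Let $\widetilde\Pr$ be the law with density $e^{s(S-x)+J}$. Under it the signs are independent, and $S$ has mean $x$ and variance
$$
\sigma^2=\sum_ka_k^2\big(1-\tanh^2(sa_k)\big)\in[1-4\eta^2,1].
$$
The third absolute central moments add up to at most $8\eta/x$. The function $y\mapsto e^{-sy}\mathbf 1_{y>0}$ has total variation $2$, so Berry–Esseen gives
$$
e^J\Pr[S>x]=\widetilde{\mathbb E}\big[e^{-s(S-x)};S>x\big]=e^{s^2\sigma^2/2}\,\bar\Phi(s\sigma)+O(\eta/x)=\frac{1+O(\eta)}{x\sqrt{2\pi}}.\qquad∎
$$

*Proof (of Theorem 2).* By enlarging $C$ we may assume that $\eta$ is small. Put
$$
\tau=\tfrac1{50}\log(1/\eta),\qquad\theta=\tau/x^2\le\tfrac14,\qquad S_j=a_j\cdot\varepsilon,\qquad\lambda=\sum_j\Pr[S_j>x].
$$
We may assume $\lambda\le\tau$, since otherwise $e^{-\lambda}\le\eta^{1/50}$.

Let $R$ contain each index $k$ independently with probability $\theta$, independently of the signs. Define
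$$
U_j=\sum_{k\in R}a_{jk}\varepsilon_k,\qquad W_j=S_j-U_j,\qquad v_j=\sum_{k\in R}a_{jk}^2,\qquad w_j=\sum_{k\in R}|a_{jk}|^3 .
$$
Call $j$ *good* if
$$
\theta/2\le v_j\le2\theta,\qquad w_j\le\sqrt\eta\,\theta^{3/2},\qquad\theta x/4\le x-W_j\le2\theta x,
$$
and *bad* otherwise. This property is determined by the $\sigma$-field $\mathcal G$ generated by $R$ and the signs outside $R$.

*Step 1: bad indices.* We show that
$$
\Pr[S_j>x,\ j\text{ bad}]\le Ce^{-\tau/64}\Pr[S_j>x]. \tag{2}
$$
Drop the index $j$ and use the tilted law from Lemma 7, keeping $R$ independent of the signs. Let $A$ be the event that at least one of the following fails:
$$
\theta/2\le v\le2\theta,\qquad w\le\sqrt\eta\,\theta^{3/2},\qquad|U-\theta x|\le\theta x/2 .
$$
If $A$ does not occur and $x<S\le x+\theta x/4$, the index is good, because $x-W=U-(S-x)$.

We bound $\widetilde\Pr[A]$ as follows.

- The variable $v$ has mean $\theta$ and variance at most $\theta\eta^2/x^2=\theta^2\eta^2/\tau$. So the first condition fails with probability $O(\eta^2)$. Chebyshev's inequality also gives $\Pr[v>\frac12]\le\eta/x$.
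- We have $\mathbb Ew\le\theta\eta/x\le\eta\,\theta^{3/2}$. So the second condition fails with probability at most $\sqrt\eta$.
- The conditional mean $\widetilde{\mathbb E}[U|R]=\sum_{k\in R}a_k\tanh(sa_k)$ has mean $\theta x$ and variance at most $4\theta\eta^2$. Since $(\theta x)^2=\theta\tau$, it is within $\theta x/4$ of $\theta x$ except with probability $O(\eta^2)$. Given $R$ with $v\le2\theta$, Hoeffding's inequality puts $U$ within $\theta x/4$ of its conditional mean except with probability $2e^{-\tau/64}$.

Hence $\widetilde\Pr[A]\le Ce^{-\tau/64}$.

Now condition on $R$ and on the signs *inside* $R$. These determine $A$ and $U$. If $v\le\frac12$, the tilted variance of $W$ is at least $\frac14$. By Berry–Esseen, $W$ then lies in any given interval of length $1/x$ with probability at most $C/x$. Summing over consecutive intervals and using $s\ge x$, we get
$$
\widetilde{\mathbb E}\big[e^{-s(S-x)};S>x+y\ \big|\ R,(\varepsilon_k)_{k\in R}\big]\le\frac Cx\,e^{-xy}\qquad(y\ge0).
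$$
Apply this with $y=0$ on $A$, and with $y=\theta x/4$ off $A$. We obtain
$$
e^J\Pr[S>x,\text{ bad}]\le\frac Cx\big(\widetilde\Pr[A]+e^{-\tau/4}\big)+\Pr[v>\tfrac12]\le\frac Cx\,e^{-\tau/64}.
$$
Together with Lemma 7, this proves (2).

*Step 2: good indices.* Return to the original law and condition on $\mathcal G$. The signs in $R$ are still independent and fair. For good $j$, put
$$
b_j=\big(a_{jk}/\sqrt{v_j}\big)_{k\in R},\qquad h_j=(x-W_j)/\sqrt{v_j}.
$$
Then $S_j>x$ exactly when $\sum_{k\in R}b_{jk}\varepsilon_k>h_j$. Goodness gives $h_j\in[\sqrt\tau/6,3\sqrt\tau]$ and $\sum_k|b_{jk}|^3\le3\sqrt\eta=3e^{-25\tau}$. So Lemma 6 applies, with
$$
\Lambda=\sum_{j\text{ good}}\Pr[S_j>x\,|\,\mathcal G].
$$
Since $\mathbb E\Lambda\le\lambda$, Jensen's inequality yields
$$
\Pr[S_j\le x\text{ for all good }j]\ge\mathbb Ee^{-\Lambda}-2e^{-\tau/100}\ge e^{-\lambda}-2e^{-\tau/100}.
$$
By (2), the bad indices cost at most $C\tau e^{-\tau/64}$ more. The total error is at most $Ce^{-\tau/100}=C\eta^{1/5000}$. ∎

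### A.2 The worst-case error

By symmetry and independence, multiplying the $k$th row of $(Z_{ki})$ by an independent sign $\varepsilon_k$ does not change its law. After doing so and conditioning on $Z$, we have $V_i=a_i\cdot\varepsilon$, where $a_i$ is the $i$th column scaled to unit length. Zero columns never cause failure. For upper bounds, it therefore suffices to bound the probability that $a\cdot\varepsilon>x=u\sqrt n$ for one of at most $2p$ fixed unit vectors $a=\pm a_i$.

For a unit vector $a$, put
$$
\omega=\operatorname{artanh}u,\qquad\alpha_k=\sqrt n\,|a_k|,\qquad D=n\log\cosh\omega-\sum_k\log\cosh(\omega\alpha_k).
$$
Since $I(u)=\omega u-\log\cosh\omega$, the choice $s=\omega\sqrt n$ and Chernoff's bound give
$$
J\ge nI(u)+D,\qquad\Pr[a\cdot\varepsilon\ge x]\le e^{-nI(u)-D}. \tag{3}
$$
For equal weights, $D=0$ and $J=nI(u)$. The next lemma shows that unequal weights pay a price.

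**Lemma 8.** *We have $D\ge0$ and*
$$
\omega^4\sum_k(\alpha_k^2-1)^2\le4\big(\pi^2/4+\omega^2\big)^2D(1+D).
$$

*Proof.* Use the product $\cosh y=\prod_{l\ge1}\big(1+y^2/(\pi^2(l-\frac12)^2)\big)$. Since $\sum_k\alpha_k^2=n$, each factor makes a nonnegative contribution to $D$, by Jensen's inequality. Keep only the first, and put $\rho_k=\omega^2(\alpha_k^2-1)/(\pi^2/4+\omega^2)$. These numbers exceed $-1$ and sum to zero, so
$$
D\ge\sum_k\big(\rho_k-\log(1+\rho_k)\big)\ge\sum_k\frac{\rho_k^2}{2(1+|\rho_k|)}.
$$
This forces $|\rho_k|\le1+2D$ for each $k$, and then $\sum_k\rho_k^2\le4D(1+D)$. ∎

*Proof (of Theorem 1).* Here $\eta=u+1/x$ is small. We divide the vectors into two classes.

If $D>2\log x$, then (3) gives $\Pr[a\cdot\varepsilon>x]\le CQ_n(u)/x$.

If $D\le2\log x$, then Lemma 8 and $u\le\omega\le1$ give
$$
x^2\sum_ka_k^4=u^2+\frac{u^2}n\sum_k(\alpha_k^2-1)^2\le u^2+\frac{C\log^2x}{x^2}.
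$$
So $a$ is $C\sqrt\eta$-flat at $x$. By Lemma 7 and (3), $\Pr[a\cdot\varepsilon>x]\le(1+C\sqrt\eta)Q_n(u)$.

Put $y=2pQ_n(u)$. We may use the union bound on all the vectors. Alternatively, we may use it on the first class and use Theorem 2 on the second. For a suitable $\zeta=C\eta^c\le1$, this gives
$$
\mathcal E_n(p,u)\le\min\big\{(1+\zeta)y,\ \ 1-e^{-y}+\zeta(2+y),\ \ 1\big\}.
$$
Use the first bound for $y\le\sqrt\zeta$, the third for $y\ge1/\sqrt\zeta$, and the second in between. Since $1-e^{-y}\ge y/(1+y)$, in each case
$$
\mathcal E_n(p,u)\le(1+6\sqrt\zeta)(1-e^{-y}).
$$

In the sign model the $V_i$ are independent and have equal weights. Lemma 7 gives $\Pr[|V_i|>x]\ge2(1-\zeta)Q_n(u)$. The failure probability is therefore at least $1-e^{-(1-\zeta)y}\ge(1-\zeta)(1-e^{-y})$.

For the one-sided version, use only the $p$ vectors $a_i$ throughout. ∎

### A.3 The exponential range

In this subsection constants may depend on $\kappa$, and $o(1)$ is uniform over $u\in[\kappa,1-\kappa]$ and over unit vectors. Put
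$$
b_k=\alpha_k-1,\qquad M=\sum_k\varepsilon_k,\qquad\Sigma=\sum_k\alpha_k\varepsilon_k .
$$
Then $\Sigma$ has the law of $\sqrt n\,a\cdot\varepsilon$. The identity $\sum_k\alpha_k^2=n$ and Lemma 8 give
$$
\sum_kb_k=-\tfrac12\|b\|^2,\qquad\|b\|^2\le\sum_k(\alpha_k^2-1)^2\le CD(1+D). \tag{4}
$$

**Lemma 9.** *We have $\Pr[\Sigma\ge nu]\le(e^{-D}+o(1))\,Q_n(u)$.*

*Proof.* If $D>\log n$, use (3). Otherwise $\sum_k(\alpha_k^2-1)^2=O(\log^2n)$ by (4). Tilt the signs by a density proportional to $e^{\omega\Sigma}$, so that
$$
\Pr[\Sigma\ge nu]=e^{-nI(u)-D}\;\widetilde{\mathbb E}\big[e^{-\omega(\Sigma-nu)};\Sigma\ge nu\big]. \tag{5}
$$
The tilted variance of $\Sigma$ is $n(1-u^2)+O(\sum_k|b_k|)=(1+o(1))n(1-u^2)$, and the third moments add up to $O(n)$. Put $g_n=(2\pi n(1-u^2))^{-1/2}$. By Berry–Esseen, any interval of length $L$ contains $\Sigma$ with tilted probability at most
$$
\big((1+o(1))L+C\big)g_n. \tag{6}
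$$

Fix $\xi\in(0,1)$. Let $\psi(z)=e^{-\omega z}$ for $z\ge0$ and $\psi(z)=(1+z/\xi)_+$ for $z<0$. Put $F(z)=\widetilde{\mathbb E}\,\psi(\Sigma-nu+z)$. The expectation in (5) is at most $F(0)$. We claim that
$$
\sup_z|F(z+2)-F(z)|=o(g_n). \tag{7}
$$

Let $H$ consist of the $\lfloor n^{1/4}\rfloor$ indices with the smallest $|b_k|$. Then $\sum_{k\in H}|b_k|\le n^{-1/4}\|b\|=o(1)$. The sum $\Sigma'$ over the other indices also satisfies (6). Hence $F_0(z)=\widetilde{\mathbb E}\,\psi(\Sigma'-nu+z)$ is bounded by $Cg_n$ and has Lipschitz constant at most $Cg_n/\xi$. With $M_H=\sum_{k\in H}\varepsilon_k$, we get
$$
F(z)=\widetilde{\mathbb E}F_0(z+M_H)+o(g_n).
$$
The tilted means of the signs in $H$ are $u+O(|b_k|)$. So $M_H$ is within $o(1)$, in total variation, of a sum of $|H|$ independent signs with mean $u$. That law is unimodal on a lattice of span $2$, and its largest atom is $o(1)$. Thus $M_H$ and $M_H+2$ are within $o(1)$ in total variation, which proves (7).

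Now fix an integer $L\ge1$. The function $\sum_{l=0}^{L-1}\psi(z+2l)$ vanishes for $z\le-2L$, is at most $e^{\omega\xi}/(1-e^{-2\omega})$ everywhere, and is at most $Ce^{-\omega z}$ for $z\ge0$. By (7) and (6),
$$
LF(0)=\sum_{l=0}^{L-1}F(2l)+o(g_n)\le\Big(\frac{2Le^{\omega\xi}}{1-e^{-2\omega}}+C+o(1)\Big)g_n,
$$
where $C$ does not depend on $L$ or $\xi$. Let $n\to\infty$, then $L\to\infty$, then $\xi\to0$. Since $1-e^{-2\omega}=2u/(1+u)$, we have $2g_ne^{-nI(u)}/(1-e^{-2\omega})=Q_n(u)$, and the lemma follows from (5). ∎

*Proof (of Theorem 3).* Part (a) follows from Lemma 9 and the union bound.

**Part (b).** We may assume $y_0\le y\le2$. Call a vector *regular* if $\|b\|\le\frac12$. By (4) and Lemma 9, any other vector has tail at most $(1-c)Q_n(u)$. If at most $p$ vectors are regular, the union bound proves the claim.

Suppose instead that $m>p$ vectors are regular. For these, write $\Sigma_j=\sqrt n\,a_j\cdot\varepsilon$, and let $N$ count the indices with $\Sigma_j>nu$. It suffices to show that $\Pr[N\ge1]\le(1-c)mQ_n(u)$, where $c$ may now depend on $y_0$. We may therefore assume $\Pr[N\ge1]\ge mQ_n(u)/2\ge y_0/4$. We have
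$$
\Pr[N\ge1]\le\mathbb EN-\Pr[N\ge2],\qquad\mathbb EN\le(1+o(1))mQ_n(u),\qquad mQ_n(u)\le2 .
$$
So it remains to bound $\Pr[N\ge2]$ away from zero.

Flipping one sign changes each $\Sigma_j$ by between $1$ and $3$ in absolute value. Let $K=\lceil12/\kappa\rceil$, let $r$ be a large fixed integer, and put $\mathcal A=\{j:\Sigma_j>nu-3r\}$.

First flip a uniformly random set of $r$ signs. This preserves the law of $\varepsilon$, and only indices in $\mathcal A$ can end above $nu$. For $j\in\mathcal A$, the mean change is $-2r\Sigma_j/n\le-3\kappa r/2$ when $n$ is large. If also $\Sigma_j\le nu+\kappa r$, Hoeffding's inequality for sampling without replacement [21] bounds the chance of ending above $nu$ by $e^{-\kappa^2r/72}$. By Lemma 9, applied with $\kappa/2$ at the point $u+\kappa r/n$, the probability that some $\Sigma_j$ starts above $nu+\kappa r$ is at most $3e^{-\kappa^2r}$ for large $n$. Thus
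$$
y_0/4\le\Pr[|\mathcal A|\ge K]+Ke^{-\kappa^2r/72}+3e^{-\kappa^2r}.
$$
Choose $r=r(\kappa,y_0)$ so that $\Pr[|\mathcal A|\ge K]\ge y_0/8$.

For $j\in\mathcal A$, let $H_j=\{1,\dots,n\}$ if $\Sigma_j>nu+9r$, and let $H_j=\{k:a_{jk}\varepsilon_k<0\}$ otherwise. Flipping any $3r$ signs in $H_j$ leaves $\Sigma_j$ above $nu$. In the second case (4) gives $\Sigma_j\ge n-1-3|H_j|$. So in both cases $|H_j|\ge\kappa n/6$ for large $n$.

Any $K$ of these sets have total size at least $2n$, so two of them share at least $n/K^2$ indices. A uniformly random set of $3r$ indices lies in this intersection with probability at least $(2K^2)^{-3r}$. Flipping such a random set also preserves the law of $\varepsilon$. Hence $\Pr[N\ge2]\ge(y_0/8)(2K^2)^{-3r}$, as required.

**Part (c).** Put $m=nu$ and $B=B_n(u)$. Stirling's formula gives $\Pr[M=m]=(2+o(1))g_ne^{-nI(u)}$. The ratio $\Pr[M=l+2]/\Pr[M=l]=(n-l)/(n+l+2)$ then shows that $B=(1+o(1))Q_n(u)$, and that
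$$
\Pr[M=m]\ge(1-e^{-2\omega})B,\qquad\Pr[M=m-2j]\le e^{2\omega j}\Pr[M=m]\quad(j\ge1). \tag{8}
$$
We will prove that, for large $n$,
$$
\Pr[\Sigma\ge m]\le(1-c)B\qquad\text{whenever }b\ne0. \tag{9}
$$

Let $\rho\in(0,1)$ be a small constant, chosen below. If $\|b\|\ge\rho$, then (4) bounds $D$ away from zero, and Lemma 9 gives (9).

Suppose $0<\|b\|<\rho$, and write $\Sigma=M+W$ with $W=b\cdot\varepsilon$. By (4), $\mathbb E[W|M]=-M\|b\|^2/(2n)$. Put $W_0=W-\mathbb E[W|M]$. Given $M$, the signs are a uniform permutation of a fixed vector, so they are negatively associated [22]. In particular, the expectation of a product of nonnegative functions of distinct signs, all increasing or all decreasing, is at most the product of the expectations. Separate the positive and negative $b_k$ by Cauchy–Schwarz and apply Hoeffding's lemma. This gives $\mathbb E[e^{sW_0}|M]\le e^{s^2\|b\|^2}$ for all real $s$, and so
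$$
\Pr\big[|W_0|\ge z\,\big|\,M\big]\le2e^{-z^2/(4\|b\|^2)}\qquad(z\ge0). \tag{10}
$$

Given $M=m$, the variance of $W_0$ is
$$
\frac n{n-1}(1-u^2)\Big(\|b\|^2-\frac{\|b\|^4}{4n}\Big)\ge c\|b\|^2,
$$
and its fourth moment is at most $C\|b\|^4$ by (10). A nonzero centered variable $Y$ satisfies $\Pr[Y<0]\ge(\mathbb E|Y|)^2/(4\mathbb EY^2)\ge(\mathbb EY^2)^2/(4\mathbb EY^4)$. Since $\mathbb E[W|M=m]<0$, we obtain $\Pr[W<0|M=m]\ge c_0$, where $c_0>0$ depends only on $\kappa$.

On the other hand, if $M=m-2j$ with $j\ge1$, then $\Sigma\ge m$ requires $W_0\ge j$. By (8) and (10),
$$
\Pr[\Sigma\ge m]\le B-\Pr[M=m]\Big(c_0-2\sum_{j\ge1}e^{2\omega j-j^2/(4\rho^2)}\Big).
$$
Choose $\rho$ so that the bracket is at least $c_0/2$. Then (8) gives (9).

If $b=0$, then $\Pr[\Sigma\ge m]=B$ and $\Pr[\Sigma>m]\le e^{-2\omega}B$. Together with (9), this proves the tail bound in (c). It also shows that $\mathcal E_n(p,u)\le(1-c_2)2pB\le\delta$, so $t_n(u)$ is a valid multiplier. Any smaller multiplier fails in the sign model with probability at least $1-(1-2B)^p\ge1-e^{-2pB}>\delta$. ∎

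### A.4 The choice of multiplier

*Proof (of Corollary 4).* Put $L=\log(p/\delta)$, $x=u\sqrt n$ and $y_\delta=\log\frac1{1-\delta}\in[\delta,2\delta]$. On $(0,\frac12]$ the function $Q_n$ is continuous and strictly decreasing from $+\infty$. On this interval,
$$
-\log Q_n(u)=nI(u)+\log x+O(1),\qquad x^2/2\le nI(u)\le x^2 .
$$
For large $K$, each equation $2pQ_n(u)=(1\pm\xi)y_\delta$ therefore has a unique root in $(0,\frac12)$, and $cL\le x^2\le CL$ at that root. Hence $\eta=u+1/x\le C/\sqrt K$.

Since $y_\delta\le\log2$,
$$
1-e^{-(1-\xi)y_\delta}\le(1-\xi/4)\delta,\qquad1-e^{-(1+\xi)y_\delta}\ge(1+\xi/4)\delta .
$$
Both claims follow from Theorem 1 once $K$ is so large that its relative error is below $\xi/8$. ∎
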